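# Descent by Convex Projections to B-Stationary Points in Bilevel Traffic Management with Unrestricted Tolls

Claude

*Autonomous unpublished manuscript*

We study the traffic management model of Patriksson and Rockafellar (2002), a mathematical program with equilibrium constraints (MPEC) in which flows and controls range over polyhedra and additive tolls are unrestricted. Their descent method solves complementarity constrained subproblems, and its convergence to stationary points rests on strict complementarity. We give a deterministic method whose only subproblems are projections onto the two polyhedra. For continuously differentiable data and a bounded level set, all its accumulation points are B-stationary. No strict complementarity, constraint qualification, or monotonicity of the costs is assumed. If the objective also has a Lipschitz gradient, $O(\varepsilon^{-2})$ projections bring a projected-gradient residual below $\varepsilon$ throughout a feasible neighborhood of radius of order $\varepsilon^3$. If, further, the objective is subanalytic, the whole sequence converges.

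For multicommodity networks with a known Lipschitz constant, a second method finds an exact equilibrium at which no feasible direction has slope below $-\varepsilon$, with flow changes measured by the amount of traffic rerouted. The number of convex quadratic programs and shortest route calculations it needs is polynomial in the network size, $1/\varepsilon$, and bounds on the objective, although there may be exponentially many routes.

## 1. Introduction

A road authority that changes tolls, signal plans, or capacities must anticipate how travellers will respond. The result is a Stackelberg problem whose lower level is a Wardrop equilibrium. Its main local difficulty arises at flows where a route is cheapest but unused, because the equilibrium need not respond smoothly to the controls there.

Patriksson and Rockafellar (2002), henceforth PR, used the Minty parameterization to turn this problem into the minimization of a piecewise smooth function. Their Theorem 8 states that an accumulation point of their descent method is stationary if it is strictly complementary. They single out the removal of this condition as the most pressing question left open, and they also point to the combinatorial nature of their subproblem.

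We remove both obstacles. A change of algorithm is necessary, since the original one can converge to a nonstationary point on a network with two links (Example 2). Our method uses a family of Minty parameterizations, with different weights on flows and costs. Theorem 6 gives stationarity of all accumulation points under the remaining hypotheses of PR, namely smooth data and a bounded level set. Under a Lipschitz condition it adds a complexity bound that involves no condition number of the flow polyhedron, and under further regularity it gives convergence of the whole sequence. Theorem 8 below uses the network structure, and a known Lipschitz constant, to bound the directional derivative itself with polynomially many convex subproblems.

Other methods reach B-stationary points of degenerate problems through nonconvex subproblems, through random or exhaustive exploration of branches, or by requiring separable or linearly independent constraints. Section 7 makes the comparison. Our results depend on the tolls being unrestricted, as they are in PR.

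## 2. The Traffic Management Model

Consider a directed network with $n$ links, node-link incidence matrix $A$, and a set $\mathcal C$ of origin-destination (OD) pairs, each joined by a route and having a positive demand. With $d_i$ the demand vector of pair $i$, the feasible link flows form the polyhedron

$$F=\Big\{\sum_{i\in\mathcal C}f_i \;\Big|\; Af_i=d_i,\ f_i\ge0\Big\}.\tag{1}$$

Until §6, $F$ may be *any* nonempty polyhedron in $\Re^n$. This covers route flow models and linear side constraints as well.

The manager chooses controls $\rho$ in a nonempty polyhedron $P\subset\Re^p$ and tolls $\beta\in\Re^n$. Travellers face the costs $t(\rho,f)+\beta$. With $N_F$ the normal cone mapping, the problem is

$$\text{[MPEC-}F\text{]}\qquad\text{minimize }\ \varphi(\rho,\beta,f)\quad\text{subject to}\quad\rho\in P,\quad -t(\rho,f)-\beta\in N_F(f).$$

Throughout, $\varphi$ and $t$ are continuously differentiable on open sets containing $P\times\Re^n\times F$ and $P\times F$, respectively. We write $\Pi_S$ for the Euclidean projection onto $S$, $T_S$ for the tangent cone, and $K^\circ$ for the polar of a cone $K$.

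## 3. Stationarity in the Minty Parameterization

### 3.1. The Reformulation

Replace $\beta$ by $v=-t(\rho,f)-\beta$, and put $x=(\rho,f,v)$. The problem becomes that of minimizing

$$\psi(x):=\varphi(\rho,-t(\rho,f)-v,f)\quad\text{over}\quad X:=P\times\operatorname{graph}N_F .$$

The function $\psi$ is continuously differentiable around the convex set $D:=P\times F\times\Re^n$. We denote the blocks of its gradient by

$$\nabla\psi(x)=(c,a,b),\qquad c=\nabla_\rho\psi,\quad a=\nabla_f\psi,\quad b=\nabla_v\psi .$$

The map $(f,v)\mapsto\hat f=f+v$ is a bi-Lipschitz bijection of $\operatorname{graph}N_F$ onto $\Re^n$ (Minty 1962). It leads to the problem studied by PR:

$$\text{[P-}F\text{]}\qquad\text{minimize }\ \Phi(\rho,\hat f):=\psi\big(\rho,\Pi_F(\hat f),\hat f-\Pi_F(\hat f)\big)\quad\text{over }P\times\Re^n .$$

We identify $x\in X$ with $(\rho,f+v)$. As in PR, we call $x$ *stationary* (that is, B-stationary) if

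$$\Phi'(\rho,\hat f;\delta\rho,\delta\hat f)\ge0\qquad\text{for all }\delta\rho\in T_P(\rho),\ \delta\hat f\in\Re^n .$$

### 3.2. A Residual

For $x\in X$, let $E(v):=\{y\in F\mid v\in N_F(y)\}$ be the face of flows that are equilibria for the costs $-v$. Define the convex set

$$R(x):=P\times E(v)\times N_F(f),$$

which contains $x$. Fix $\bar s>0$, which will be the initial step length, and define the residual $\chi(x)\ge0$ by

$$\chi(x)^2:=\frac2{\bar s}\max_{y\in R(x)}\Big\{-\nabla\psi(x)^{\mathrm T}(y-x)-\frac{\|y-x\|^2}{2\bar s}\Big\}.\tag{2}$$

The maximizer is $\bar y=\Pi_{R(x)}(x-\bar s\nabla\psi(x))$. The projection inequality gives $\nabla\psi(x)^{\mathrm T}(\bar y-x)\le-\|\bar y-x\|^2/\bar s$, whence

$$\|\bar y-x\|/\bar s\le\chi(x)\le\|\nabla\psi(x)\|.\tag{3}$$

Thus $\chi$ dominates the usual projected-gradient residual on $R(x)$.

The next lemma restates a known description of regular normals to $\operatorname{graph}N_F$ (Dontchev and Rockafellar 1996). The set $R(x)$ plays the part of the relaxed program of Scheel and Scholtes (2000).

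**Lemma 1 (Characterization of Stationarity).** *Let $x\in X$ and $K:=T_F(f)\cap v^\perp$. Then $K=T_{E(v)}(f)$, $K^\circ=T_{N_F(f)}(v)$, and*

$$\Phi'(\rho,\hat f;\delta\rho,\delta\hat f)=c^{\mathrm T}\delta\rho+a^{\mathrm T}u+b^{\mathrm T}w,\qquad u:=\Pi_K(\delta\hat f),\quad w:=\Pi_{K^\circ}(\delta\hat f).\tag{4}$$

*The point $x$ is stationary if and only if $\chi(x)=0$.*

**Proof.** We have $E(v)=F\cap(f+v^\perp)$ and $K^\circ=N_F(f)+\Re v$. As all the sets are polyhedral, the tangent cone formulas follow. The directional derivative of $\Pi_F$ at $\hat f$ is $\Pi_K$ (Rockafellar and Wets 1998, Corollary 13.43), and $\delta\hat f=u+w$ by Moreau's decomposition. This gives (4).

Taking in turn $\delta\hat f=0$, $\delta\hat f\in K$, and $\delta\hat f\in K^\circ$, we see that stationarity holds exactly when each term of (4) is nonnegative on its own cone. This says that $\nabla\psi(x)$ is nonnegative on $T_P(\rho)\times K\times K^\circ=T_{R(x)}(x)$. By the convexity of $R(x)$, that is equivalent to $\chi(x)=0$. □

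### 3.3. Failure of the Original Method

**Example 2 (Convergence to a Nonstationary Point).** Take two parallel links and unit demand, so that $F=\{f\ge0\mid f_1+f_2=1\}$. Let $P=\{0\}$, $t\equiv(1,1)$, and $\varphi=-f_1+\frac12\|\beta+t\|^2$. Then $\psi=-f_1+\frac12\|v\|^2$, which has bounded level sets on $X$.

At $\hat f=(-\alpha,1+\alpha)$ with $\alpha>0$, we have $f=(0,1)$ and $v=(-\alpha,\alpha)$, and locally $\Phi=\frac12\|\hat f-(0,1)\|^2$. With the identity as scaling matrix, the subproblem (19) of PR minimizes $v^{\mathrm T}\delta\hat f+\|\delta\hat f\|^2$, so $\delta\hat f=-v/2$. The unit step lowers $\Phi$ by $\frac38\|v\|^2$ and passes their Armijo test. Hence $\alpha$ is halved in every iteration, and $\hat f\to(0,1)$. At this limit, the derivative of $\Phi$ in the direction $(1,-1)$ is $-1$.

The example also contradicts the last assertion of Theorem 8 in PR, by which step lengths bounded away from zero would make strict complementarity unnecessary. The argument for that assertion uses upper semicontinuity of the directional derivative, which fails here.

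Note that $\chi$ tends to zero along these iterates but is positive at their limit. A useful bound on $\chi$ should therefore hold on a neighborhood of the point returned.

## 4. A Descent Scheme Based on Weighted Projections

### 4.1. Computation of Trial Points

Let $x\in X$, a step length $s>0$, and a weight $\lambda\ge1$ be given. Put $\rho^+:=\Pi_P(\rho-sc)$. The *flow step* $x^{\mathrm I}=(\rho^+,f^{\mathrm I},v^{\mathrm I})$ and the *toll step* $x^{\mathrm{II}}=(\rho^+,f^{\mathrm{II}},v^{\mathrm{II}})$ are defined by

$$f^{\mathrm I}:=\Pi_F(f+\lambda v-sa),\qquad v^{\mathrm I}:=v+(f-sa-f^{\mathrm I})/\lambda,\tag{5a}$$

$$f^{\mathrm{II}}:=\Pi_F\big(f+(v-sb)/\lambda\big),\qquad v^{\mathrm{II}}:=v-sb+\lambda(f-f^{\mathrm{II}}).\tag{5b}$$

Both points lie in $X$, because $z-\Pi_F(z)\in N_F(\Pi_F(z))$ for every $z$ and normal cones are invariant under positive scaling.

For large $\lambda$, the flow step shifts traffic among routes that are nearly cheapest, and makes a small toll correction that restores equilibrium exactly. The toll step changes the tolls while barely disturbing the flows. Neither step needs to know which constraints are active.

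We compare the two through the model

$$q(y):=\nabla\psi(x)^{\mathrm T}(y-x)+\frac{\|y-x\|^2}{2s}.$$

### 4.2. Comparison with Nearby Points

The following estimate is the basis of the analysis. It shows that two steps computed at $x$ compete with all the moves available at *any* nearby feasible point.

**Lemma 3 (Comparison Inequality).** *Let $g:=\|\nabla\psi(x)\|$. Both trial points lie within distance $sg$ of $x$. For every $\bar x\in X$ and $y\in R(\bar x)$,*

$$q(x^{\mathrm I})+q(x^{\mathrm{II}})\le q(y)+\frac{\lambda^2}{2s}\|x-\bar x\|^2+\frac{2sg^2}{\lambda}.\tag{6}$$

**Proof.** Write $q=q_1+q_2+q_3$ according to the three blocks, and let $\bar x=(\bar\rho,\bar f,\bar v)$ and $y=(\rho_y,f_y,v_y)$.

Put $u=f^{\mathrm I}-f$ and $w=v^{\mathrm I}-v$. By (5a), $u+\lambda w=-sa$. The monotonicity of $N_F$ gives $u^{\mathrm T}w\ge0$, so

$$\|u\|^2+\lambda^2\|w\|^2\le s^2\|a\|^2 .$$

Together with $\|\rho^+-\rho\|\le s\|c\|$, this yields $\|x^{\mathrm I}-x\|\le sg$. It also yields

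$$q_3(v^{\mathrm I})\le\frac{s\|a\|\|b\|}{\lambda}+\frac{s\|a\|^2}{2\lambda^2}\le\frac{sg^2}{\lambda}.$$

Since $\bar v\in N_F(f_y)$, monotonicity further gives $(v^{\mathrm I}-\bar v)^{\mathrm T}(f^{\mathrm I}-f_y)\ge0$. Substitute $\lambda(v^{\mathrm I}-\bar v)=\lambda(v-\bar v)-(u+sa)$ and write $z=f_y-f^{\mathrm I}$. We obtain $(u+sa)^{\mathrm T}z\ge\lambda(v-\bar v)^{\mathrm T}z$. Therefore

$$s\,[q_2(f_y)-q_2(f^{\mathrm I})]=(u+sa)^{\mathrm T}z+\tfrac12\|z\|^2\ge-\tfrac12\lambda^2\|v-\bar v\|^2 .$$

The toll step satisfies $(v^{\mathrm{II}}-v)+\lambda(f^{\mathrm{II}}-f)=-sb$, and $v_y\in N_F(\bar f)$. The same argument with flows and costs interchanged gives $\|x^{\mathrm{II}}-x\|\le sg$ and

$$q_2(f^{\mathrm{II}})\le\frac{sg^2}{\lambda},\qquad q_3(v^{\mathrm{II}})\le q_3(v_y)+\frac{\lambda^2}{2s}\|f-\bar f\|^2 .$$

Finally, $\rho^+$ minimizes $q_1$ over $P$ and $q_1(\rho)=0$. Hence $2q_1(\rho^+)\le q_1(\rho^+)\le q_1(\rho_y)$. Adding the estimates proves (6). □

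## 5. The Algorithm and Its Convergence

### 5.1. Descent Properties

A *pass* from $x\in X$ with weight $\lambda$ is the following operation. For $s=\bar s,\bar s/2,\bar s/4,\dots$, let $x^+$ be a trial point in (5) with the smaller value of $q$. Stop at the first $s$ for which

$$\psi(x^+)-\psi(x)-\nabla\psi(x)^{\mathrm T}(x^+-x)\le\frac{\|x^+-x\|^2}{4s}+\frac{s\|\nabla\psi(x)\|^2}{\lambda}.\tag{7}$$

The pass returns $x':=x^+$ if $\psi(x^+)\le\psi(x)-\|x^+-x\|^2/(4s)$, and $x':=x$ otherwise. In both cases,

$$\|x'-x\|^2\le4\bar s\,[\psi(x)-\psi(x')].\tag{8}$$

**Lemma 4 (Descent Property).**

(a) *Every pass is finite. If $\lambda$ is fixed and $\bar x\in X$ has $\nabla\psi(\bar x)\neq0$, then the final step length $s$ is bounded away from zero for $x\in X$ near $\bar x$.*

(b) *For the final $s$ and every $\bar x\in X$,*

$$\chi(\bar x)^2\le\frac{8[\psi(x)-\psi(x')]}{s}+\frac{20\|\nabla\psi(x)\|^2}{\lambda}+8\|\nabla\psi(x)-\nabla\psi(\bar x)\|^2+\frac{13\lambda^2}{s^2}\|x-\bar x\|^2.\tag{9}$$

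**Proof.** (a) Let $g=\|\nabla\psi(x)\|$. If $g=0$, then $x^+=x$ and (7) holds. Otherwise $\|x^+-x\|\le sg$, so (7) holds as soon as $\|\nabla\psi(y)-\nabla\psi(x)\|\le g/\lambda$ for all $y\in D$ with $\|y-x\|\le sg$. By the continuity of $\nabla\psi$, this is true for all small $s$, uniformly for $x$ near a point with nonzero gradient.

(b) We first claim that

$$\psi(x)-\psi(x')\ge-q(x^+)-sg^2/\lambda.\tag{10}$$

This is trivial if the right-hand side is negative. Otherwise, (7) shows that $x^+$ is accepted and that (10) holds.

Write $\bar\chi=\chi(\bar x)$, $\delta=\|x-\bar x\|$, and $\eta=\|\nabla\psi(x)-\nabla\psi(\bar x)\|$. Let $\bar y$ be the maximizer in (2) at $\bar x$, and set $y=\bar x+(s/\bar s)(\bar y-\bar x)\in R(\bar x)$. By (2) and (3),

$$\nabla\psi(\bar x)^{\mathrm T}(y-\bar x)+\frac{\|y-\bar x\|^2}{2s}=-\frac{s\bar\chi^2}2,\qquad\|y-\bar x\|\le s\bar\chi .$$

Consequently,

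$$q(y)\le-\frac{s\bar\chi^2}2+s\bar\chi\Big(\eta+\frac\delta s\Big)+g\delta+\frac{\delta^2}{2s}.$$

Young's inequality bounds the second term by $s\bar\chi^2/4+2s\eta^2+2\delta^2/s$ and the third by $sg^2/\lambda+\lambda\delta^2/(4s)$. Since $q(x^+)$ is at most half the right-hand side of (6),

$$q(x^+)\le-\frac{s\bar\chi^2}8+s\eta^2+\frac{3sg^2}{2\lambda}+\Big(\frac54+\frac\lambda8+\frac{\lambda^2}4\Big)\frac{\delta^2}s .$$

The last coefficient is at most $13\lambda^2/8$. Combining this with (10) gives (9). □

### 5.2. The Algorithm

Inequality (9) shows a conflict in the choice of weight. A large $\lambda$ reduces the second term but shrinks the neighborhood on which the last term is small. The algorithm in Table 1 therefore uses three weights per iteration.

**Table 1. A Weighted Projection Algorithm**

> 0. (*Initialization*): Choose $\bar s>0$ and $x^1\in X$, and set $\tau:=1$.
> 1. (*Geometric weight*): Make a pass with $\lambda=2^\tau$.
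> 2. (*Linear weight*): Make a pass with $\lambda=\tau$.
> 3. (*Recurrent weight*): Make a pass with $\lambda$ equal to the largest power of two that divides $\tau$. Set $\tau:=\tau+1$ and go to Step 1.

Each pass starts from the result of the previous one. We number the passes $k=1,2,\dots$, and write $x^k$, $\lambda_k$, and $s_k$ for the starting point, weight, and final step length of pass $k$. Put $\Delta_k:=\psi(x^k)-\psi(x^{k+1})$.

A pass needs one gradient. Each trial within it needs one function value, one projection onto $P$, and two projections onto $F$. For the set (1), a projection is a convex quadratic program of polynomial size in the commodity flows.

### 5.3. Convergence Conditions

Our basic condition is condition (31) of PR:

$$X_0:=\{x\in X\mid\psi(x)\le\psi(x^1)\}\ \text{ is bounded.}\tag{11}$$

Then $X_0$ is compact. Put $G:=\max_{X_0}\|\nabla\psi\|$ and $\Delta:=\psi(x^1)-\min_X\psi$. For the quantitative results we also assume that

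$$L\ge1/\bar s\ \text{ is a Lipschitz constant for }\nabla\psi\text{ on }\{y\in D\mid\operatorname{dist}(y,X_0)\le\bar sG\}.\tag{12}$$

Under (11), such an $L$ exists whenever $\nabla\psi$ is locally Lipschitz continuous. The algorithm of Table 1 does not use its value.

Linear convergence will require, at an accumulation point $\bar x$, that

$$\psi\text{ is }C^2\text{ near }\bar x,\ \text{ and }\ \psi(x)\ge\psi(\bar x)+\kappa\|x-\bar x\|^2\ \text{ for some }\kappa>0\text{ and all }x\in X\text{ near }\bar x.\tag{13}$$

We use the following result of Bolte et al. (2007, Theorem 3.1). Let $\omega$ be subanalytic, with closed domain, and continuous on that domain. Then each point $\bar x$ of the domain has a neighborhood on which

$$|\omega(x)-\omega(\bar x)|^\theta\le C\operatorname{dist}(0,\partial\omega(x))$$

for some $C$ and some $\theta\in(0,1)$, where $\partial$ is the limiting subdifferential. (They state this at critical points. At other points it holds because the distance is locally bounded away from zero.)

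**Lemma 5 (A Łojasiewicz Inequality for the Residual).** *Assume* (11) *and* (12), *and let $\bar x\in X_0$. Suppose that $\psi$ is subanalytic on $D$, or that* (13) *holds. Then there are $C$ and $\theta\in[\frac12,1)$ such that*

$$\max\{\psi(x)-\psi(\bar x),0\}^\theta\le C\chi(x)\qquad\text{for all }x\in X_0\text{ near }\bar x.\tag{14}$$

*Under* (13), *one may take $\theta=\frac12$.*

**Proof.** The set $X$ is the union of the finitely many polyhedra $Q=P\times E\times N_E$, where $E$ is a nonempty face of $F$ and $N_E$ is the normal cone on its relative interior. If $x\in Q$, then $Q\subset R(x)$. Near $\bar x$, only those $Q$ that contain $\bar x$ occur, so it suffices to treat one such $Q$. Let $x\in Q\cap X_0$ and $r=\psi(x)-\psi(\bar x)$.

*The subanalytic case.* Put $y=\Pi_Q(x-\bar s\nabla\psi(x))$. Since $Q\subset R(x)$, the argument for (3) gives $\|y-x\|\le\bar s\chi(x)$, and then (2) gives $-\nabla\psi(x)^{\mathrm T}(y-x)\le\bar s\chi(x)^2$. By (12) and the optimality condition for $y$,

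$$\psi(x)-\psi(y)\le(\bar s+L\bar s^2/2)\chi(x)^2,\qquad\operatorname{dist}\big(0,\nabla\psi(y)+N_Q(y)\big)\le(1+L\bar s)\chi(x).$$

If $\chi(x)$ is below a suitable constant less than one, then $y$ is near $\bar x$. Apply the cited inequality to $\psi$ plus the indicator function of $Q$, increasing $\theta$ to $\frac12$ if necessary. This gives

$$r\le C'\chi(x)^{1/\theta}+C''\chi(x)^2\le(C'+C'')\chi(x)^{1/\theta}.$$

If $\chi(x)$ exceeds that constant, (14) holds because $r$ is bounded.

*The case* (13). Put $z=x-\bar x$, $\alpha=\nabla\psi(\bar x)^{\mathrm T}z$, and $\gamma=z^{\mathrm T}\nabla^2\psi(\bar x)z$. Then $r=\alpha+\gamma/2+o(\|z\|^2)$. For small $z$ we have $\bar x+4z\in Q$, so (13) gives $\alpha+2\gamma\ge4\kappa\|z\|^2-o(\|z\|^2)$. Hence, for small $z$,

$$\nabla\psi(x)^{\mathrm T}z=\tfrac23(\alpha+\gamma/2)+\tfrac13(\alpha+2\gamma)+o(\|z\|^2)\ge\tfrac23r .$$

Take $y=x-\ell z\in Q$ in (2), with $\ell=\min\{1,\bar s\kappa/3\}$. Since $\|z\|^2\le r/\kappa$,

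$$\frac{\bar s\chi(x)^2}2\ge\frac{2\ell r}3-\frac{\ell^2r}{2\bar s\kappa}\ge\frac{\ell r}2.\qquad\square$$

### 5.4. Convergence Theorem

**Theorem 6 (Convergence of the Algorithm).** *Let $F$ and $P$ be nonempty polyhedra, let $\varphi$ and $t$ be continuously differentiable, and assume* (11). *Let $\{x^k\}$ be generated as in Table 1.*

(a) *The sequence is bounded, and every accumulation point is stationary for* [P-$F$].

*Assume in addition* (12).

(b) *Each pass makes at most $3+\log_2(L\bar s)$ trials. For every integer $N\ge1$, there is a $k\le6N$ such that*

$$\chi(\bar x)^2\le\frac{32L\Delta+21G^2}{N}\qquad\text{for all }\bar x\in X\text{ with }\|\bar x-x^k\|\le\frac{G}{30LN^{3/2}}.\tag{15}$$

(c) *If $\psi$ is subanalytic on $D$, then $\sum_k\|x^{k+1}-x^k\|<\infty$. In particular, the whole sequence converges to a stationary point.*

(d) *If* (13) *holds at an accumulation point $\bar x$, then the whole sequence converges to $\bar x$ R-linearly.*

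**Proof.** (a) The iterates stay in $X_0$, and $\sum_k\Delta_k\le\Delta$. Thus $\Delta_k\to0$, and $\|x^{k+1}-x^k\|\to0$ by (8).

Let $\bar x$ be an accumulation point. If $\nabla\psi(\bar x)=0$, then $\chi(\bar x)=0$ by (3). Otherwise, fix an integer $j\ge0$. Step 3 uses the weight $2^j$ once in every $2^{j+1}$ iterations. Since the steps tend to zero, there is a subsequence on which $x^k\to\bar x$ and $\lambda_k=2^j$. On this subsequence, $s_k$ is bounded away from zero by Lemma 4(a). Passing to the limit in (9) gives

$$\chi(\bar x)^2\le20\cdot2^{-j}\,\|\nabla\psi(\bar x)\|^2 .$$

As $j$ is arbitrary, $\chi(\bar x)=0$, and Lemma 1 applies.

(b) By (12) and Lemma 3, the test (7) holds whenever $s\le1/(2L)$. This gives the bound on the number of trials, and also $s_k\ge1/(4L)$.

Among the passes made in Step 2 of iterations $N+1,\dots,2N$, let $k$ have the least decrease. Then $\Delta_k\le\Delta/N$ and $N<\lambda_k\le2N$. For $\delta=\|\bar x-x^k\|\le\bar sG$, inequality (9) gives

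$$\chi(\bar x)^2\le\frac{32L\Delta+20G^2}N+(8+832N^2)L^2\delta^2 .$$

For $\delta$ as in (15), the last term is at most $G^2/N$.

(c) Let $\psi^\infty=\lim\psi(x^k)$. The accumulation points form a compact set on which $\psi=\psi^\infty$. Cover this set by finitely many neighborhoods from Lemma 5. We obtain a single $C$ and $\theta\in[\frac12,1)$ with $(\psi(x^k)-\psi^\infty)^\theta\le C\chi(x^k)$ for all large $k$.

Let $y^\tau=x^{3\tau-2}$ be the starting point of iteration $\tau$, and put

$$r_\tau:=\psi(y^\tau)-\psi^\infty+2^{1-\tau},\qquad e_\tau:=r_\tau-r_{\tau+1}=\psi(y^\tau)-\psi(y^{\tau+1})+2^{-\tau}.$$

Apply (9) to Step 1 with $\bar x=x=y^\tau$. It gives $\chi(y^\tau)^2\le(32L+20G^2)e_\tau$. Since $1\le2\theta<2$, there is a $C_1$ such that, for large $\tau$,

$$r_\tau^{2\theta}\le2C^2\chi(y^\tau)^2+4\cdot2^{-\tau}\le C_1e_\tau.\tag{16}$$

By (8), the three steps of iteration $\tau$ have total length at most $(12\bar se_\tau)^{1/2}$. By (16) and the concavity of $r\mapsto r^{1-\theta}$,

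$$e_\tau^{1/2}\le C_1^{1/2}\,e_\tau r_\tau^{-\theta}\le\frac{C_1^{1/2}}{1-\theta}\big(r_\tau^{1-\theta}-r_{\tau+1}^{1-\theta}\big).$$

Summation shows that the path from $y^\tau$ onward has length $O(r_\tau^{1-\theta})$. The limit is stationary by (a).

(d) All accumulation points have the same objective value, so (13) makes $\bar x$ an isolated one. A bounded sequence whose steps tend to zero has a connected set of accumulation points. Hence $x^k\to\bar x$.

The proof of (c) now applies with $\theta=\frac12$. Inequality (16) becomes $r_{\tau+1}\le(1-1/C_1)r_\tau$, and the remaining path length is $O(r_\tau^{1/2})$. □

Part (b) gives a residual of at most $\varepsilon$ after $O((L\Delta+G^2)\varepsilon^{-2})$ passes, on a neighborhood whose radius is of order $\varepsilon^3$. The dimension, the number of faces of $F$, and their angles do not appear in the bound. The proof uses (11) only to make $\Delta$, $G$, and $L$ finite.

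When $F$ is a single point and $P=\Re^p$, the problem is smooth unconstrained minimization and $\chi$ is the gradient norm. For that class, the order $\varepsilon^{-2}$ is the best possible among dimension-free first-order bounds (Carmon et al. 2020).

The hypotheses of (c) hold, under (11), for real analytic $\varphi$ and $t$. This includes polynomial travel costs and objectives.

## 6. Bounding the Directional Derivative in a Network

Like every projected-gradient residual, $\chi$ can be small because a descent direction is blocked after a short distance. We now ask for a bound on $\Phi'$ itself. In this section, $F$ is the network polyhedron (1).

### 6.1. Elementary Moves

Identify simple routes and simple cycles with their incidence vectors. By flow decomposition, $F$ consists of the nonnegative combinations of routes and cycles in which the route flows meet the demands. Let $h$ denote the coefficients of such a combination, and call a route or cycle *used* if its coefficient is positive. By Carathéodory's theorem, $h$ can be reduced, by Gaussian elimination, to at most $m:=n+|\mathcal C|$ positive entries.

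Suppose that $v\in N_F(f)$. Then no cycle has negative cost under $-v$. Call a cycle *tight* if its cost is zero, and a route *tight* if it is cheapest for its OD pair. A flow lies in $E(v)$ exactly when its decompositions use only tight routes and cycles.

The *elementary moves* at $(h,v)$ are the following vectors:

- $r'-r$, where $r$ is a used route and $r'$ is a tight route of the same OD pair;
- $-z$, where $z$ is a used cycle;
- $z$, where $z$ is a tight cycle.

Each move $e$ has $\|e\|\le\sqrt n$ and is a feasible direction for $E(v)$ at $f$.

Conversely, let $y\in E(v)$ have the decomposition $h'$. For an OD pair with demand volume $V$, the change in its route flows contributes $\sum_{r,r'}(h_rh'_{r'}/V)(r'-r)$ to $y-f$. The cycles contribute $\sum_zh'_zz-\sum_zh_zz$. Hence the elementary moves generate the cone $K$ of Lemma 1. For $u\in K$, put

$$|u|_h:=\min\Big\{\sum_e\mu_e\;\Big|\;u=\sum_e\mu_ee,\ \mu\ge0\Big\}.$$

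This is the least amount of traffic that must be rerouted to produce the link flow change $u$.

We call $(x,h)$ *$\varepsilon$-stationary* if $x\in X$, $h$ decomposes $f$, and, with $u$ and $w$ as in (4),

$$\Phi'(\rho,\hat f;\delta\rho,\delta\hat f)\ge-\varepsilon\big(\|\delta\rho\|+|u|_h+\|w\|\big)\qquad\text{for all }\delta\rho\in T_P(\rho),\ \delta\hat f\in\Re^n.\tag{17}$$

For $\varepsilon=0$ this is stationarity. No step length or activity tolerance enters the definition.

**Lemma 7 (Search for a Move).** *Given $(h,v)$ as above, $a\in\Re^n$, and $\sigma>0$, one can either find an elementary move with $a^{\mathrm T}e\le-\sigma$, or certify that all elementary moves have $a^{\mathrm T}e\ge-(n+1)\sigma$. This takes a scan of the used routes and cycles and $|\mathcal C|+1$ Bellman–Ford calculations.*

**Proof.** First test $-z$ for each used cycle $z$. Then give link $j$ the cost $(-v_j,\ a_j+\sigma)$, ordered lexicographically, and search for a negative cycle. Such a cycle $z$ is tight and has $a^{\mathrm T}z<-\sigma$, so we return it. If there is none, every tight cycle has $a^{\mathrm T}z\ge-n\sigma$.

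In that case, compute a lexicographically shortest route $r^*$ for each OD pair. It is tight, and every tight route $r'$ of the pair has $a^{\mathrm T}r'\ge a^{\mathrm T}r^*-n\sigma$. If some used route $r$ of the pair has $a^{\mathrm T}(r^*-r)\le-\sigma$, return $r^*-r$. Otherwise, $a^{\mathrm T}(r'-r)\ge-(n+1)\sigma$ for all used $r$ and tight $r'$. □

### 6.2. The Algorithm and Its Complexity

The algorithm in Table 2 freezes the gradient for a whole round, within which it alternates between optimizing the tolls and rerouting traffic. Its Step 2 is a convex quadratic program of polynomial size, because linear programming duality gives

$$N_F(f')=\Big\{v\;\Big|\;\exists\,\pi_i:\ A^{\mathrm T}\pi_i\ge v\ \ (i\in\mathcal C),\quad v^{\mathrm T}f'=\sum_id_i^{\mathrm T}\pi_i\Big\}.$$

**Table 2. A Rerouting Algorithm**

> 0. (*Initialization*): Set $x:=x^1$, $\sigma:=\varepsilon/(n+3)$, and $\mu:=\sigma/(Ln)$.
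> 1. (*New round*): Evaluate $(c,a,b)=\nabla\psi(x)$. Choose a decomposition $h$ of $f$ with at most $m$ positive entries. Set $\rho':=\Pi_P(\rho-c/(2L))$, $f':=f$, and $M:=0$.
> 2. (*Tolls*): Set $v':=\Pi_{N_F(f')}(v-b/(2L))$.
> 3. (*Rerouting*): Apply Lemma 7 at $(h,v')$. If no move is found, go to Step 4. Otherwise, apply the move $e$ to $h$ in the largest amount $\alpha\le\mu-M$ that keeps $h\ge0$. Set $f':=f'+\alpha e$ and $M:=M+\alpha$. If $M<\mu$, go to Step 2.
> 4. (*Termination*): Put $x':=(\rho',f',v')$. If $M<\mu$ and $\|\rho'-\rho\|^2+\|v'-v\|^2\le n\mu^2$, return $(x',h)$. Otherwise, set $x:=x'$ and go to Step 1.

**Theorem 8 (Polynomially Many Convex Subproblems).** *Let $F$ be given by* (1). *Assume* (11) *and* (12), *with $L$ known, and let $\varepsilon>0$. The algorithm of Table 2 returns an $\varepsilon$-stationary pair after at most*

$$1+\frac{2n(n+3)^2L\Delta}{\varepsilon^2}$$

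*rounds. Each round evaluates one gradient and executes Steps 2 and 3 at most*

$$1+(n+|\mathcal C|)\Big(1+\frac{\sqrt n\,(n+3)G}{\varepsilon}\Big)$$

*times.*

**Proof.** We argue by induction that each round starts from a point $x\in X_0$.

*Length of a round.* Every move but the last leaves $M<\mu$, so it empties a used route or cycle. (A move that adds a cycle exhausts the budget $\mu$.) At the start of the round, place one token on each used route and cycle. When a route is emptied, transfer its tokens to the receiving route. When a cycle is emptied, discard its token. Until the last move, each used route or cycle carries at least one token.

Each transfer lowers $a^{\mathrm T}r$ by at least $\sigma$, where $r$ is the route carrying the token. The values of $a^{\mathrm T}r$ for any two routes differ by at most $G\sqrt n$. Thus each token is transferred at most $G\sqrt n/\sigma$ times or discarded once. There are at most $m$ tokens, and the second bound follows.

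*Decrease.* A move keeps $f'$ in $E(v')$. Hence $x'\in X$, and the current $v'$ remains feasible for the next execution of Step 2. That step minimizes $b^{\mathrm T}(v'-v)+L\|v'-v\|^2$, and at its first execution $v$ itself is feasible. At the end of the round, therefore,

$$b^{\mathrm T}(v'-v)\le-L\|v'-v\|^2,\qquad c^{\mathrm T}(\rho'-\rho)\le-L\|\rho'-\rho\|^2,$$

$$a^{\mathrm T}(f'-f)\le-\sigma M,\qquad\|f'-f\|\le\sqrt n\,M .$$

If any move was made, then $\sigma\le\sqrt n\|a\|$, so $\|f'-f\|\le\sqrt n\,\mu\le\|a\|/L$. Thus $\|x'-x\|\le G/L\le\bar sG$, and (12) applies on the segment from $x$ to $x'$. Since $LnM\le\sigma$,

$$\psi(x')\le\psi(x)-\frac{\sigma M}2-\frac L2\big(\|\rho'-\rho\|^2+\|v'-v\|^2\big).$$

In particular, $x'\in X_0$. A round that does not terminate lowers $\psi$ by at least $\sigma\mu/2=Ln\mu^2/2=\sigma^2/(2Ln)$. This proves the first bound.

*The returned pair.* At termination, $\|x'-x\|^2\le2n\mu^2$. Hence $(c',a',b'):=\nabla\psi(x')$ is within $\sigma\sqrt{2/n}$ of $(c,a,b)$.

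Since $M<\mu$, the round ended with an unsuccessful search at the final $(h,v')$. Every elementary move therefore satisfies

$$a'^{\mathrm T}e\ge-(n+1)\sigma-\sqrt2\,\sigma\ge-\varepsilon .$$

Thus $a'^{\mathrm T}u\ge-\varepsilon|u|_h$ on the cone $K$ at $x'$.

The last execution of Step 2 used the final $f'$, so $-b-2L(v'-v)$ is normal to $N_F(f')$ at $v'$. Also, $2L\|v'-v\|\le2\sigma/\sqrt n$. For $w\in K^\circ=T_{N_F(f')}(v')$, it follows that

$$b'^{\mathrm T}w\ge-(2+\sqrt2)\,\sigma\|w\|/\sqrt n\ge-\varepsilon\|w\| .$$

In the same way, $c'^{\mathrm T}\delta\rho\ge-\varepsilon\|\delta\rho\|$ on $T_P(\rho')$. Formula (4) now gives (17). □

## 7. Comparison with Previous Work

The result closest to Theorem 6(a) is due to Olikier and Waldspurger (2024). They prove that projected gradient descent for a continuously differentiable function on any closed set accumulates only at B-stationary points. Applied to $X$, their method also dispenses with strict complementarity. Each of its steps, however, is a global projection onto $\operatorname{graph}N_F$, which is a quadratic program with complementarity constraints. Lemma 3 allows two convex projections onto $F$ to replace it.

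Several methods for complementarity constraints also reach B-stationary points:

- Fukushima and Tseng (2002) assume a uniform linear independence condition.
- Nurkanović and Leyffer (2025) assume MPEC-MFCQ and solve linear programs with equilibrium constraints.
- Kirches et al. (2022) and Birgin and Martínez (2026) have inexpensive steps, but rely on the separability of bound constraints.
- Hu et al. (2026) treat linear and quadratic objectives using only linear programs. They sample branches at random and obtain B-stationarity almost surely. A given branch may be drawn with exponentially small probability.

Some of these methods admit constraints that our model excludes. For the model of PR, we know of no earlier method that attains B-stationarity with convex subproblems together with a bound such as (15), and of no earlier polynomial bound for a condition such as (17).

Several of our ingredients have precedents. Block descent with a penalized equilibrium gap appears in Thai et al. (2015) and Guo et al. (2024), and (5a) can be read as a proximal step on such a penalty. Examining nearly active pieces in order to reach directional stationarity is the idea of Pang et al. (2017). The summation argument in Theorem 6(c) follows Attouch and Bolte (2009).

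In §6, route swapping goes back to Dafermos and Sparrow (1969), and optimization over the tolls that support a given flow to Bergendorff et al. (1997). The flow part of (17) resembles the pairwise gap of Lacoste-Julien and Jaggi (2015). Accepting only moves with a threshold gain is familiar from approximate local search (Orlin et al. 2004).

## 8. Extensions and Further Research

### 8.1. Nonlinear Side Constraints

Lemmas 3 and 4 do not use the polyhedrality of $F$. For any nonempty closed convex $F$, the bound (15) therefore remains valid, and $\chi$ vanishes at all accumulation points. Lemma 1 does use polyhedrality. For a curved set, $\chi=0$ can be weaker than B-stationarity, and we make no claim of B-stationarity there.

### 8.2. Further Research

Explicit constraints on $\beta$ destroy the product structure in Lemma 1. As in PR, our results cover such constraints only through smooth penalties in $\varphi$.

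Two quantitative questions remain. We do not know whether the radius in (15) can be enlarged in order. We also do not know whether Theorem 8 stays polynomial when $|u|_h$ is replaced by the Euclidean norm of $u$. The ratio of the two is bounded for each fixed network, but we have no polynomial bound on it.

Finally, our bounds count exactly solved convex subproblems. Inexact projections and numerical performance remain to be studied.
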